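# Design-Based Finite-Sample Inference for Regression Adjustment without an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment is the standard way to use covariates when estimating an average treatment effect (ATE), but its confidence intervals usually rest on asymptotics. Song (2025) proposed a finite-sample interval that allows more covariates than units. Its radius depends on all potential outcomes and cannot be computed. We replace it by a radius computed from the observed data. For bounded outcomes, the resulting interval for least-squares adjustment is valid for every sample size, every covariate matrix, and every design with known sequential assignment probabilities. For an arbitrary estimator, the same construction covers its mean. Under complete randomization, the length is at most a constant times the oracle radius of the same estimator on slightly fewer units, plus two observable terms. When leverages are small, a calibrated version attains the oracle's leading constant, applied to the Neyman variance bound. The proof replaces swaps, which involve counterfactual outcomes, by random deletions, which do not. Its main tool is a reverse hypercontractive inequality for deletion under dependent assignment.

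## 1 INTRODUCTION

A randomized experiment on $n$ units reveals one of two potential outcomes for each unit. In the design-based approach of Neyman (1923), these outcomes are fixed numbers, and inference on the ATE $\tau$ rests only on the known law of the assignment.

When $p$ covariates are recorded, they are usually brought in by arm-wise ordinary least squares (OLS-RA). The theory of this estimator is mostly asymptotic, for fixed $p$ (Lin, 2013) or slowly growing $p$ (Lei and Ding, 2021). The main theorem of Song (2025) is a non-asymptotic alternative. It states that, under complete randomization, an estimator $\hat\tau$ satisfies
$$
|\hat\tau-\tau|\le r^\star:=\sqrt{2V^\star L}+\tfrac13R^\star L+B^\star,\qquad L:=\log(2/\delta),\tag{1}
$$
with probability at least $1-\delta$, with no restriction on $p$.

The parameters $V^\star,R^\star,B^\star$ are oracle quantities. They are built from the effect of swapping a treated unit with a control unit, and every swap involves two unobserved outcomes. Song leaves open the construction of a data-driven version and the extension to other designs. We solve both problems for bounded outcomes.

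**Contributions.**

(i) *A reverse moment inequality for random deletion* (Section 3). We show that the mean of a nonnegative function of the experiment is unlikely to be much larger than its $L^q$ norm over subsamples of the observed units, once the function is smoothed. The assignments may be dependent.

(ii) *Data-driven finite-sample inference* (Section 4.1). Theorem 4 replaces $r^\star$ by a jackknife-type radius. For every estimator that is linear in the outcomes, including minimum-norm OLS-RA, all three oracle parameters are eliminated.

(iii) *An oracle inequality* (Section 4.1). Theorem 6 bounds the length of the interval in terms of (1), with no assumption on the covariates.

(iv) *Observable insertion envelopes* (Section 4.2). One closed formula bounds the effect of inserting any number of unobserved units into classical OLS, interpolating OLS, or ridge regression. Under a leverage condition, the half-length comes arbitrarily close to $\sqrt{2VL}$, where $V$ is the Neyman variance bound for the residuals (Theorem 8).

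**Related Work.** The most recent data-driven finite-sample intervals under complete randomization that we know of are those of Sandoval et al. (2026) and Freidling (2026). Both treat Horvitz–Thompson-type estimators, which are linear in the assignment. Howard et al. (2021) allow adjustment by predictions made from earlier units. These results do not cover OLS-RA, and Example 1 shows that a width based on prediction residuals can exceed ours by a factor of order $\sqrt n$. Park and Wager (2026) give a design-based jackknife for general estimators whose variance estimate is conservative in expectation. Chang et al. (2024) give exact bias corrections for linear adjustment.

For functions of i.i.d. variables, Maurer and Pontil (2018) prove an empirical Bernstein inequality under uniform bounds on first differences and on mixed second differences. The inequalities of Kuzborskij and Szepesvári (2019) avoid such bounds, but their variance proxy involves population expectations. The intervals of Kuchibhotla et al. (2024) use independent batches and need control of the median bias. Our coverage theorem assumes no independence, no bound on second differences, and no uniform bound on first differences.

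Several ingredients are borrowed. The radius is a relative of the delete-$d$ jackknife (Shao and Wu, 1989). Proposition 2 has the form of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), which Nair and Wang (2017) studied for the erasure channel. The smoothing follows the smooth sensitivity of Nissim et al. (2007). The thinning is a capped rejection sampler, as in Dudík et al. (2012), and the calibration step follows Berger and Boos (1994).

**Organization.** Section 2 fixes the setting. Section 3 treats fluctuation and bias. Section 4 states the main results and specializes them to OLS-RA. Section 5 gives two examples, and Section 6 concludes. Deferred proofs are in Appendices A and B.

## 2 SETUP AND BACKGROUND

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_\pm=\max(\pm x,0)$. For vectors, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual norms, $\circ$ is the entrywise product, and $\mathbf 1_{\mathcal S}$ is the indicator of a set $\mathcal S$. For a random variable $W$ and the assignment $T$, write
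$$\|W\|_q=(\mathbb E|W|^q)^{1/q},\qquad \|W\|_{q,T}=(\mathbb E[|W|^q\mid T])^{1/q}.$$
Throughout, $\delta\in(0,1)$ and $L=\log(2/\delta)$.

### 2.1 Average Treatment Effect Estimation

Unit $i$ has fixed potential outcomes $y_i^{(1)},y_i^{(0)}\in[-1,1]$, and $\tau=n^{-1}\sum_i(y_i^{(1)}-y_i^{(0)})$. Some restriction on the outcomes is needed, since otherwise one unseen value could move $\tau$ arbitrarily far.

We observe $T\in\{0,1\}^n$ and $Y_i=y_i^{(T_i)}$. The design enters through the probabilities
$$\pi_t(\alpha)=\Pr(T_t=\alpha\mid T_1,\dots,T_{t-1}),\qquad \alpha\in\{0,1\},$$
which we assume known along the realized assignment. Under complete randomization with arm sizes $n_1,n_0\ge1$, $\pi_t(\alpha)$ is the fraction of the units $t,\dots,n$ that belong to arm $\alpha$.

### 2.2 Regression Adjustment

The covariate matrix $X\in\mathbb R^{n\times p}$ has centered columns and is otherwise arbitrary. For $\mathcal S\subseteq[n]$, regress $y^{(\alpha)}_{\mathcal S}$ on $X_{\mathcal S}$ with an intercept, choosing the slope of least norm among the least-squares solutions. Let $\hat\mu_\alpha(\mathcal S)$ be the fitted intercept, with $\hat\mu_\alpha(\emptyset)=0$. It is linear in $y_{\mathcal S}^{(\alpha)}$. The OLS-RA estimator is
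$$\hat\tau_{\rm OLS}=\hat\mu_1(\{i:T_i=1\})-\hat\mu_0(\{i:T_i=0\}).$$

### 2.3 The Oracle Radius

Reveal the treated units in uniformly random order and form the Doob martingale of $\hat\tau$. In (1), $V^\star$ is the sum of the conditional variances of its increments, and $R^\star$ is the largest conditional supremum of their absolute values. The term $B^\star$ is an upper bound on $|\mathbb E\hat\tau-\tau|$.

The definition extends to two uniformly random disjoint arms of given sizes that do not exhaust $[n]$: reveal the treated units and then the controls.

*Remark.* The quantities $V^\star$ and $R^\star$ are random, whereas Freedman's inequality, from which (1) is derived, is stated for deterministic bounds on them. We use $r^\star$ only as a benchmark for length. None of our proofs relies on (1).

## 3 FINITE-SAMPLE ANALYSIS OF CONCENTRATION AND BIAS

A *sub-experiment* is a vector $\omega\in\{0,1,*\}^n$, where $*$ marks a deleted unit. Let $\mathcal S_\alpha(\omega)=\{i:\omega_i=\alpha\}$, and let $|\omega|$ be the number of undeleted units. Write $\omega\preceq\omega'$ if $\omega'$ agrees with $\omega$ on those units. A *statistic* is a function $f(\omega)$ computed from $X$, $\omega$ and the outcomes $\{y_i^{(\omega_i)}:\omega_i\ne *\}$.

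**Definition.** An *insertion envelope* for $f$ is a statistic $R\ge0$ such that
$$|f(\omega')-f(\omega)|\le R(\omega)\,(|\omega'|-|\omega|)\qquad\text{for all }\omega'\succeq\omega.$$

Every bounded statistic has an envelope: take the supremum of the difference quotient over $\omega'$ and over all values in $[-1,1]$ of the outcomes not seen in $\omega$. The envelope is local, so it may be large at unstable sub-experiments and small elsewhere.

### 3.1 Concentration via Random Deletion

**Reference Experiment and Thinning.** Fix $\theta\in(0,1)$ and numbers $\nu_t(\alpha)>0$ with $\nu_t(0)+\nu_t(1)<1$. The *reference experiment* $\xi$ has independent coordinates, with $\Pr(\xi_t=\alpha)=\nu_t(\alpha)$ and $\xi_t=*$ otherwise.

We imitate $\xi$ using only observed units. Set
$$
\vartheta_t(\alpha)=\min\Big\{\theta,\frac{\nu_t(\alpha)}{\pi_t(\alpha)}\Big\},\qquad
d_t(\alpha)=\nu_t(\alpha)-\pi_t(\alpha)\vartheta_t(\alpha)=\big(\nu_t(\alpha)-\theta\pi_t(\alpha)\big)_+ .
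$$
Given $T$, the *thinned experiment* $\zeta$ has independent coordinates, with $\zeta_t=T_t$ with probability $\vartheta_t(T_t)$ and $\zeta_t=*$ otherwise. The *deficit* is $D=\sum_{t,\alpha}d_t(\alpha)$. Both $D$ and the conditional law of any statistic of $\zeta$ are determined by the observed data.

If $\pi_t(\alpha)\ge\nu_t(\alpha)/\theta$ always, then $D=0$. This covers Bernoulli trials, biased coins, and adaptive designs with probabilities bounded below. For complete randomization we fix $\gamma\in(0,1)$ and take
$$\nu_t(\alpha)=\nu_\alpha:=\theta(1-\gamma)\,n_\alpha/n.\tag{2}$$

**Lemma 1.** One can couple $\xi$ with $(T,\zeta)$ so that $\zeta\preceq\xi$ and $M=|\xi|-|\zeta|$ satisfies
$$\Pr\big(M>2D/(1-\theta)+x\mid T,\zeta\big)\le e^{-x}\qquad(x\ge0).$$
Under complete randomization with (2), $\Pr(D>x)\le2e^{-\gamma^2x/4}$ for all $x\ge0$.

Under complete randomization, therefore, $D$ and $M$ have exponential tails uniformly in $n$.

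**A Reverse Moment Inequality.** Fix $q>1$, $s>0$ and $\epsilon>0$ such that
$$s+1\le(q-1)\,\frac{1-\theta}{\theta}\,(1+\epsilon)^{-q}.\tag{3}$$
For a function $h\ge0$ on $\{0,1,*\}^n$, define
$$
h^\uparrow(\omega)=\max_{\omega'\succeq\omega}(1+\epsilon)^{-(|\omega'|-|\omega|)}h(\omega'),\qquad
N(h)=e^{\epsilon D}\,\|h^\uparrow(\zeta)\|_{q,T}.
$$

**Proposition 2.** For every design and every $h\ge0$ with $\mathbb Eh(\xi)>0$,
$$\mathbb E\big[N(h)^{-s}\big]\le\big(\mathbb Eh(\xi)\big)^{-s}.$$

The smoothing is essential. For instance, $h(\omega)=\mathbb I\{\omega_1=1\}$ has positive mean but vanishes on every thinning when $T_1=0$.

### 3.2 Bias Control via the Known Weights

Call a statistic *linear* if
$$g(\omega)=\sum_{i:\omega_i\ne*}w_i(\omega)\,y_i^{(\omega_i)},$$
with weights depending only on $X$ and $\omega$. The dependence on $\omega$ is arbitrary. The main example is $g_{\rm OLS}(\omega)=\hat\mu_1(\mathcal S_1(\omega))-\hat\mu_0(\mathcal S_0(\omega))$. It remains linear if we *guard* it, that is, replace $\hat\mu_\alpha(\mathcal S)$ by $0$ on a family of sets chosen from $X$ alone.

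Define $b\in\mathbb R^{2n}$ and the *corrected statistic* $f$ by
$$
b_i(\alpha)=\mathbb E[w_i(\xi)\mid\xi_i=\alpha]-\frac{2\alpha-1}{n\nu_i(\alpha)},\qquad
f(\omega)=g(\omega)-\sum_{i:\omega_i\ne*}b_i(\omega_i)\,y_i^{(\omega_i)}.\tag{4}
$$
The vector $b$ does not depend on the outcomes.

**Proposition 3.** The corrected statistic satisfies $\mathbb Ef(\xi)=\tau$. If $R_g$ is an envelope for $g$, then $R_g+|b|_\infty$ is an envelope for $f$.

*Proof.* The coefficient of $y_i^{(\alpha)}$ in $\mathbb Ef(\xi)$ is $\nu_i(\alpha)\{\mathbb E[w_i(\xi)\mid\xi_i=\alpha]-b_i(\alpha)\}=(2\alpha-1)/n$. Each inserted unit changes the correction by at most $|b|_\infty$. ∎

## 4 MAIN RESULTS

### 4.1 Data-driven Finite-sample Analysis

For a statistic $f$ with envelope $R$, define the observable radius
$$
\hat r(c)=K e^{\epsilon D}\,\Big\|\max\big\{|f(\zeta)-c|,\ R(\zeta)/\epsilon\big\}\Big\|_{q,T},
\qquad K=\Big(\frac{6s+14}{\delta}\Big)^{1/s}.\tag{5}
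$$

**Theorem 4 (Data-driven finite-sample CI).** For every design and all parameters satisfying (3),
$$\Pr\big(\,|c-\mathbb Ef(\xi)|\le\hat r(c)\ \text{ for all }c\in\mathbb R\,\big)\ge1-\delta.$$
In particular, let $f$ be the corrected version of $g_{\rm OLS}$, guarded or not. Then for all $n$, $p$, $X$ and all potential outcomes in $[-1,1]$,
$$\Pr\big(\,|\hat\tau_{\rm OLS}-\tau|\le\hat r(\hat\tau_{\rm OLS})\,\big)\ge1-\delta.$$

*Proof sketch.* For a fixed $c$, apply Proposition 2 to $(f-c)_\pm$. A grid of $O(s+1)$ test functions makes the bound uniform in $c$. Appendix B.1 gives the full proof. ∎

Since the bound holds for all centers at once, the interval
$$\mathcal I=\bigcap_{c\in\mathbb R}\,[c-\hat r(c),\,c+\hat r(c)]$$
also has coverage at least $1-\delta$. The factor $6s+14$ is the cost of not knowing the scale of $f$. A second statistic that estimates the scale reduces this factor to $2$.

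**Corollary 5 (Calibration).** Fix $A>0$ and $\delta_0\in(0,\delta)$. Let $v$ be a statistic with an envelope, and let $\mathcal V$ be its interval from Theorem 4 at level $\delta_0$. Let $\mathcal I'$ be the set of $u$ for which some $a\in A\mathcal V$ satisfies, for both signs,
$$
\Big(\frac2{\delta-\delta_0}\Big)^{1/s}e^{\epsilon D}\,\Big\|\max\big\{a\pm(f(\zeta)-u),\ R(\zeta)/\epsilon\big\}\Big\|_{q,T}\ge a.\tag{6}
$$
Then $\Pr(\mathbb Ef(\xi)\in\mathcal I')\ge1-\delta$.

**Comparison with the Oracle.** Consider complete randomization with (2). Fix $\eta\in(0,1/2]$ and take
$$\theta=1-\eta,\qquad\gamma=\eta,\qquad s=2L,\qquad q=1+\frac{2L+1}{\eta},\qquad\epsilon=\frac{\eta^2}{4q}.\tag{7}$$
These satisfy (3), because $(1+\epsilon)^q\le e^{\eta^2/4}\le1/\theta$.

The reference experiment then retains, on average, a fraction $(1-\eta)^2$ of each arm. Given their sizes, its arms are uniformly random disjoint sets. Let $r^\star$ be the oracle radius of a statistic $g$ in that experiment, computed conditionally on the sizes as in Section 2.3. Write $\hat R=\|R(\zeta)\|_{q,T}$.

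**Theorem 6 (Oracle inequality).** Let $g$ be linear with correction $f$, or let $f=g$ be any statistic with $\mathbb Eg(\xi)=\tau$ and put $b=0$. Under complete randomization with (7), with probability at least $1-\delta$,
$$
\sup_{u\in\mathcal I}|u-\tau|\le\hat r(\tau)\le C_\eta\Big(\|g(\xi)-\mathbb Eg(\xi)\|_q+\sqrt L\,|b|_2+L\hat R\Big).
$$
Moreover, $\|g(\xi)-\mathbb Eg(\xi)\|_q\le C_\eta\|r^\star\|_q$. The constant $C_\eta$ depends only on $\eta$.

The first term is a centered moment, so the bias of $g$ is not added to the length as it is in (1). The other two terms are observable. Example 2 shows that neither the thinning of the benchmark nor the term $|b|_2$ can be removed.

### 4.2 Insertion Sensitivity Analysis for OLS-RA

Fix an arm and drop the index $\alpha$. We treat three cases through a single matrix $H$ with $0\preceq H\preceq I$ and $H\mathbf 1=\mathbf 1$.

- *Classical OLS:* $H$ is the projection onto the column space of $[\mathbf 1,X]$.
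- *Interpolating OLS*, where $\operatorname{rank}X=n-1$: $H=I-\lambda(XX^\top)^\dagger$, with $\lambda$ the smallest nonzero eigenvalue of $XX^\top$.
- *Ridge regression* with an unpenalized intercept and penalty $\lambda>0$, for any $X$: $H=n^{-1}\mathbf 1\mathbf 1^\top+X(X^\top X+\lambda I)^{-1}X^\top$. Here $\hat\mu$ denotes the ridge intercept.

Put $Q=I-H$ and $\mathcal U=[n]\setminus\mathcal S$, and suppose $Q_{\mathcal{UU}}$ is invertible. In the first case this means that the rows of $[\mathbf 1,X]$ in $\mathcal S$ span all its rows. In the other two cases it holds for every nonempty $\mathcal S$. Let $G=Q_{\mathcal{UU}}^{-1}$. Let $\hat y(\mathcal S)\in\mathbb R^n$ equal the observed outcomes on $\mathcal S$ and the fitted predictions on $\mathcal U$.

**Proposition 7 (Observable insertion envelope).** For $\mathcal J\subseteq\mathcal U$ and $\hat y=\hat y(\mathcal S)$,
$$\hat\mu(\mathcal S\cup\mathcal J)-\hat\mu(\mathcal S)=n^{-1}(G\mathbf 1)_{\mathcal J}^\top\,(G_{\mathcal{JJ}})^{-1}(y-\hat y)_{\mathcal J}.$$
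Consequently,
$$
|\hat\mu(\mathcal S\cup\mathcal J)-\hat\mu(\mathcal S)|\le|\mathcal J|\,R(\mathcal S),\qquad
R(\mathcal S):=n^{-1}\,|G\mathbf 1|_\infty\,(1+|\hat y|_\infty).\tag{8}
$$
If $Q_{\mathcal{UU}}\succeq\phi I$ with $\phi\in(0,1]$, then $|\hat\mu(\mathcal S)|\le2/\phi$.

The identity is the usual block update of Gaussian conditioning. Its use here is that $R(\mathcal S)$ involves no counterfactual outcome.

The *guard at level $\phi$* replaces $\hat\mu(\mathcal S)$ by $0$ unless $Q_{\mathcal{UU}}\succeq\phi I$. This condition is preserved by insertion. Hence (8) is an envelope where the condition holds, and $2/\phi$ is an envelope where it fails. For two arms we take the larger of the two envelopes and add $|b|_\infty$.

To describe the length, let $\kappa=\max_iH_{ii}$ and $p_{\rm eff}=\operatorname{tr}H$, and define
$$
e^{(\alpha)}=\big(I-(1-\nu_\alpha)H\big)^{-1}Qy^{(\alpha)},\qquad V=\sum_\alpha\frac{|e^{(\alpha)}|_2^2}{n\,n_\alpha}.
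$$
For calibration we use $v=(v_0^2+v_1^2)^{1/2}$, where
$$v_\alpha(\omega)=\frac{|Q\hat y^{(\alpha)}(\mathcal S_\alpha(\omega))|_2}{\sqrt{n\nu_\alpha n_\alpha}}$$
if the guard condition holds and $v_\alpha=0$ otherwise. Its envelope is given in Appendix B.3.

**Theorem 8 (Leading constant).** Consider completely randomized experiments with $n_1/n$ bounded away from $0$ and $1$, and with $\kappa(p_{\rm eff}+\log n)\to0$. Fix $q>3$ and $0<\delta_0<\delta$. Use the corrected, guarded statistic with (2) and
$$
\theta=\tfrac12,\quad\gamma=\tfrac1q,\quad s=q-3,\quad\epsilon=\min(q^{-2},\kappa^{1/4}),\quad\phi_\alpha=\tfrac{\nu_\alpha}{4},\quad A=\tfrac{q}{\sqrt{2L}}.
$$

1. The observable terms satisfy $|b|_2+\hat R=O_P(\sqrt{\kappa/n})$.
2. If $\liminf nV>0$, then $\mathcal I'$ lies in an interval of half-length $(c_0+o_P(1))\sqrt{2VL}$, where
$$c_0=\frac{q}{2(q-3)}\cdot\frac{\log(2/(\delta-\delta_0))}{L}+\frac{q+1}{2(q-1)}.$$

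The constant $c_0$ tends to $1$ as $q\to\infty$ and $\delta_0\to0$.

**Discussion.** For classical OLS, $e^{(\alpha)}$ is the population residual and $V$ is the Neyman bound on the asymptotic variance of $\hat\tau_{\rm OLS}$. The bound is exact when the two residual vectors coincide. Theorem 8 thus recovers the leading term of (1), with this identifiable bound in place of $V^\star$ and with no bias term.

The leverage condition allows $p>n$. For example, suppose $XX^\top=FF^\top+\lambda(I-n^{-1}\mathbf 1\mathbf 1^\top)$ with $F$ centered and of low rank. Then the matrix $H$ of interpolating OLS is the ridge hat matrix of $F$, and $p_{\rm eff}\le1+\operatorname{rank}F$. The condition is used only for the length. Coverage holds without it.

## 5 EXAMPLES

Both examples use complete randomization with $n_1=n_0=n/2$ and a fixed $\delta$.

**Example 1 (Short intervals without accurate prediction).** Let $p=n/2$. Let $x_{2k-1}$ be the $k$th standard basis vector and $x_{2k}=-x_{2k-1}$. Suppose $y_i^{(\alpha)}=\mu_\alpha+x_i^\top\beta_\alpha$.

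Let $m(\mathcal S)$ count the pairs $\{2k-1,2k\}$ contained in $\mathcal S$, and guard the sets with $m=0$. When $m\ge1$, the OLS intercept is the average outcome over the complete pairs, because unpaired units are fitted exactly. It therefore equals $\mu_\alpha$ here. For all outcomes in $[-1,1]$, it has envelope $2/(1+m)$.

By symmetry, $|b_i(\alpha)|=(1-\nu_\alpha^2)^{n/2}/(n\nu_\alpha)$. The first two terms in Theorem 6 are thus exponentially small. Moreover, $m(\mathcal S_\alpha(\zeta))\ge m(\mathcal S_\alpha(\xi))-M$, and $m(\mathcal S_\alpha(\xi))$ is $\mathrm{Binomial}(n/2,\nu_\alpha^2)$. Lemma 1 then gives $\hat R=O_P(1/n)$. So $\mathcal I$ has length $O_P(1/n)$, uniformly in the slopes.

Now let $\mu_\alpha=0$, and let all entries of $\beta_0,\beta_1$ be independent uniform signs. If the partner of unit $i$ is in the other arm, then given $T$, the sign $Y_i$ is independent of all other observed outcomes. Any predictions $\hat Y_i$ that do not use $Y_i$ therefore satisfy $\mathbb E\sum_i(Y_i-\hat Y_i)^2\ge n/2$. The variance proxy $n^{-2}\sum_i(Y_i-\hat Y_i)^2$ of sequential or cross-fitted adjustment corresponds to a width of order $n^{-1/2}$.

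**Example 2 (Limits of any valid interval).** This is the familiar non-identifiability of the joint potential outcomes (Neyman, 1923; Aronow et al., 2014). Let $\sigma$ be a vector of independent uniform signs, and compare two populations:

- If $y^{(1)}=y^{(0)}=\sigma$, then $\tau=0$.
- If $y^{(1)}=-y^{(0)}=\sigma$, then $\tau$ equals the difference in means $\hat\tau_{\rm DiM}$ for every assignment.

The law of $(T,Y)$ is the same in both cases. Any valid interval therefore contains both $0$ and $\hat\tau_{\rm DiM}$ with probability at least $1-2\delta$, and $\sqrt n\,\hat\tau_{\rm DiM}\Rightarrow\mathcal N(0,4)$.

In the second population, the full-sample oracle radius of $\hat\tau_{\rm DiM}$ is zero. So for $\delta<1/3$, no valid interval matches the unthinned oracle with probability $1-\delta$, even up to $o(n^{-1/2})$. In the first population, $g\equiv0$ has oracle radius zero on every sub-experiment, and its correction has an envelope of order $1/n$. Hence the term $|b|_2$ in Theorem 6 is also needed.

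## 6 CONCLUSION

Random deletion yields a computable finite-sample interval for regression adjustment, for any number of covariates and any design with known sequential probabilities. Under complete randomization, its length is controlled by the oracle radius of a thinned experiment and two observable terms.

Several limitations remain:

- For a biased estimator that is nonlinear in the outcomes, the interval covers its mean rather than $\tau$.
- The envelope $\hat R$ takes a worst case over unseen outcomes and can exceed $R^\star$.
- For minimum-norm OLS with $p$ between the arm sizes and $n-1$, we have no general closed-form envelope, so the defining supremum must be used.
- The expectations in (4) and (5) are known finite sums with exponentially many terms. A Monte Carlo implementation must account for its simulation error.
- Our leading constant is the oracle's $\sqrt{2L}$, which exceeds the Gaussian quantile of the Wald interval.

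## References

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.* 42.

Berger, R. L., and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Chang, H., Middleton, J. A., and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. *Econometrica* 92.

Dudík, M., Erhan, D., Langford, J., and Li, L. (2012). Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.

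Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.

Kuzborskij, I., and Szepesvári, C. (2019). Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931.

Lei, L., and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7.

Maurer, A., and Pontil, M. (2018). Empirical bounds for functions with weak interactions. arXiv:1803.03934.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

Nair, C., and Wang, Y. N. (2017). Reverse hypercontractivity region for the binary erasure channel. *ISIT*.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* 5 (1990).

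Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Park, B., and Wager, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Shao, J., and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. *Ann. Statist.* 17.

Song, D. (2025). Design-based finite-sample analysis for regression adjustment. arXiv:2511.15161.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## A DEFERRED PROOFS FROM SECTION 3

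Write $d_t=d_t(0)+d_t(1)$. The quantities $\pi_t(\alpha)$, $\vartheta_t(\alpha)$ and $d_t(\alpha)$ are functions of $T_{<t}$.

### A.1 Proof of Lemma 1

**Coupling.** Let $m_t=1-\sum_\alpha\pi_t(\alpha)\vartheta_t(\alpha)$. Then $m_t\ge1-\theta$, and $m_t=1-\sum_\alpha\nu_t(\alpha)+d_t>d_t$. Given $(T,\zeta)$, independently change each coordinate with $\zeta_t=*$ to $\alpha$ with probability $d_t(\alpha)/m_t$. Call the result $\xi$.

Given $(T_{<t},\xi_{<t})$, the probability that $\xi_t=\alpha$ is $\pi_t(\alpha)\vartheta_t(\alpha)+d_t(\alpha)=\nu_t(\alpha)$. So $\xi$ has the reference law.

Given $(T,\zeta)$, $M$ is a sum of independent indicators with total mean at most $D/(1-\theta)$. Hence $\mathbb E[e^M\mid T,\zeta]\le e^{2D/(1-\theta)}$, and Markov's inequality gives the first claim.

**Deficit.** Fix $\alpha$ and let $\rho=n_\alpha/n$. The sequence $\pi_t(\alpha)$ is a martingale. For $k\in[n]$, the variable $k\pi_{n-k+1}(\alpha)$ is hypergeometric. Its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4), so
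$$\mathbb Ee^{-\gamma k\pi_{n-k+1}(\alpha)}\le e^{-k\rho(\gamma-\gamma^2/2)}.$$
Doob's maximal inequality gives
$$\Pr\Big(\min_{t\le n-k+1}\pi_t(\alpha)<(1-\gamma)\rho\Big)\le e^{-k\rho\gamma^2/2}.$$

Off this event, $d_t(\alpha)$ vanishes except for at most $k-1$ indices, and it is always at most $\rho$. Taking $k=\lfloor x/(2\rho)\rfloor+1$ gives
$$\Pr\Big(\sum_td_t(\alpha)>x/2\Big)\le e^{-\gamma^2x/4}.$$
If this $k$ exceeds $n$, the sum is at most $n\rho\le x/2$ and the bound is trivial. Summing over the two arms completes the proof. ∎

### A.2 Proof of Proposition 2

**Step 1: A scalar inequality.** For $\vartheta\in[0,\theta]$ and $u\in(0,1+\epsilon]$,
$$(1-\vartheta+\vartheta u^q)^{-s/q}\le1-s\vartheta(u-1).\tag{9}$$
Indeed, the second derivative of the left side is
$$-s\vartheta u^{q-2}(1-\vartheta+\vartheta u^q)^{-s/q-2}\big[(q-1)(1-\vartheta)-(s+1)\vartheta u^q\big].$$
The bracket is nonnegative by (3). So the left side is concave and lies below its tangent at $u=1$.

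**Step 2: Reduction.** We have $h^\uparrow\ge h$, and inserting one unit multiplies $h^\uparrow$ by at most $1+\epsilon$. It therefore suffices to prove
$$\mathbb E\big[(e^{\epsilon D}\|h(\zeta)\|_{q,T})^{-s}\big]\le(\mathbb Eh(\xi))^{-s}$$
for functions $h$ with this insertion property. Adding a positive constant preserves the property. By monotone convergence, we may assume $h>0$.

**Step 3: A supermartingale.** Define
$$
h_t(\omega_1,\dots,\omega_t)=\mathbb E\,h(\omega_1,\dots,\omega_t,\xi_{t+1},\dots,\xi_n),\qquad
Z_t=\mathbb E\big[h_t(\zeta_1,\dots,\zeta_t)^q\mid T\big].
$$
Then $Z_t$ depends only on $T_1,\dots,T_t$. Also $Z_0=(\mathbb Eh(\xi))^q$ and $Z_n=\|h(\zeta)\|_{q,T}^q$.

For $\omega\in\{0,1,*\}^{t-1}$, put
$$u_\alpha=\frac{h_t(\omega,\alpha)}{h_t(\omega,*)}\in(0,1+\epsilon],\qquad x=\sum_\alpha\nu_t(\alpha)(u_\alpha-1).$$
Then $h_{t-1}(\omega)=(1+x)h_t(\omega,*)$. Since the coordinates of $\zeta$ are independent given $T$,
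$$
\frac{Z_t}{Z_{t-1}}=\sum_\omega P(\omega)\,\frac{1-\vartheta_t(T_t)+\vartheta_t(T_t)u_{T_t}^q}{(1+x)^q},
\qquad
P(\omega)=\frac{\Pr(\zeta_{<t}=\omega\mid T)\,h_{t-1}(\omega)^q}{Z_{t-1}}.
$$
The weights $P(\omega)$ sum to one and depend only on $T_{<t}$. By convexity of $z\mapsto z^{-s/q}$ and by (9),
$$
(Z_t/Z_{t-1})^{-s/q}\le\sum_\omega P(\omega)\,(1+x)^s\,\big\{1-s\vartheta_t(T_t)(u_{T_t}-1)\big\}.
$$
Given $T_{<t}$, the expression in braces has mean
$$
1-s\sum_\alpha\big(\nu_t(\alpha)-d_t(\alpha)\big)(u_\alpha-1)\le1-sx+s\epsilon d_t\le e^{-sx+s\epsilon d_t}.
$$
Since $(1+x)^s\le e^{sx}$, we obtain $\mathbb E[(Z_t/Z_{t-1})^{-s/q}\mid T_{<t}]\le e^{s\epsilon d_t}$.

Thus $Z_t^{-s/q}\exp(-s\epsilon\sum_{j\le t}d_j)$ is a supermartingale. Comparing $t=n$ with $t=0$ proves the claim. ∎

## B DEFERRED PROOFS FROM SECTION 4

### B.1 Proofs of Theorem 4 and Corollary 5

For $k\ge0$, $x\in\mathbb R$ and $R\ge0$, we have $x+kR\le(1+\epsilon)^k\max(x,R/\epsilon)$. The envelope property therefore gives
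$$\big((f-c)_\pm\big)^\uparrow\le\max\{\pm(f-c),\,R/\epsilon\}.\tag{10}$$
Proposition 2 and Markov's inequality give, for $z>0$,
$$\Pr(N(h)<z)\le\big(z/\mathbb Eh(\xi)\big)^s.\tag{11}$$
The functional $N$ is monotone and positively homogeneous.

*Proof of Theorem 4.* Let $\bar f=\mathbb Ef(\xi)$, $F=f-\bar f$, and $m=\mathbb EF_+(\xi)=\mathbb EF_-(\xi)$. If $m=0$, then $f\equiv\bar f$ because $\xi$ has full support, and the claim follows from $K\ge1$.

Otherwise put $J=\lceil s\rceil+1$ and $\lambda_j=j/(Jm)$. Define
$$h_j=(1+\lambda_jF_+-\lambda_{j+1}F_-)_+\quad(0\le j<J),\qquad h_J=F_+/m.$$
Then $\mathbb Eh_j(\xi)\ge1-1/J$ for $j<J$, and $\mathbb Eh_J(\xi)=1$. Since $(1-1/J)^{-s}\le e$, (11) yields
$$\Pr\Big(\min_jN(h_j)<1/K\Big)\le(eJ+1)K^{-s}\le(3s+7)K^{-s}=\delta/2.$$

For every $\lambda>0$, the function $(1+\lambda F)_+$ dominates one of the $h_j$. It dominates $h_j$ if $\lambda\in[\lambda_j,\lambda_{j+1}]$ with $j<J$, and it dominates $h_J$ if $\lambda\ge1/m$. So with probability at least $1-\delta/2$, we have $N((1+\lambda F)_+)\ge1/K$ for all $\lambda>0$.

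On that event, take any $c<\bar f$ and set $\lambda=1/(\bar f-c)$. By homogeneity and (10),
$$\bar f-c\le K\,N\big((f-c)_+\big)\le\hat r(c).$$
The same argument for $-f$ handles $c>\bar f$. The statement for OLS-RA follows from Proposition 3. ∎

*Proof of Corollary 5.* The deterministic number $a=A\,\mathbb Ev(\xi)$ lies in $A\mathcal V$ with probability at least $1-\delta_0$. If $a\le0$, then (6) is trivial. Otherwise the two functions $(a\pm F)_+$ have mean at least $a$. By (10) and (11), each inequality in (6) fails at $u=\bar f$ with probability at most $(\delta-\delta_0)/2$. ∎

### B.2 Proof of Theorem 6

The first inequality follows by taking $c=\tau$ in the definition of $\mathcal I$. Under (7),
$$K=\sqrt e\,(6L+7)^{1/(2L)}\le10,\qquad 4L+3\le q\le C_\eta L.$$

Use the coupling of Lemma 1. Then $|f(\zeta)-\tau|\le|f(\xi)-\tau|+R(\zeta)M$. Given $(T,\zeta)$, the $L^q$ norm of $M$ is at most $2D/\eta+q$. Hence
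$$\hat r(\tau)\le10\,e^{\epsilon D}\Big\{\|f(\xi)-\tau\|_{q,T}+\big(2D/\eta+q+1/\epsilon\big)\hat R\Big\}.$$
Lemma 1 gives $\Pr(\epsilon D>1)\le2e^{-q}$. Markov's inequality gives $\|f(\xi)-\tau\|_{q,T}\le e\|f(\xi)-\tau\|_q$ except with probability $e^{-q}$. Since $3e^{-q}\le\delta$, with probability at least $1-\delta$,
$$\hat r(\tau)\le C_\eta\big(\|f(\xi)-\tau\|_q+L\hat R\big).$$

Let $\ell=g-f$. Since $\mathbb Ef(\xi)=\tau$,
$$f(\xi)-\tau=\big(g(\xi)-\mathbb Eg(\xi)\big)-\big(\ell(\xi)-\mathbb E\ell(\xi)\big).$$
The variable $\ell(\xi)$ is a sum of independent terms bounded by $\max_\alpha|b_i(\alpha)|$. Hoeffding's inequality gives
$$\|\ell(\xi)-\mathbb E\ell(\xi)\|_q\le C\sqrt q\,|b|_2.\tag{12}$$
This proves the bound on $\hat r(\tau)$.

For the last claim we use Pinelis (1994, Theorem 4.1). For $q\ge2$ and martingale differences $\Delta_t$, it states that, with an absolute constant $C$,
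$$
\Big\|\sum_t\Delta_t\Big\|_q\le C\Big(\sqrt q\,\Big\|\big(\textstyle\sum_t\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\big)^{1/2}\Big\|_q+q\,\big\|\max_t|\Delta_t|\big\|_q\Big).
$$
Apply it to the Doob martingale of $g(\xi)$, with $\mathcal F_0$ generated by the arm sizes. This gives
$$\|g(\xi)-\tau\|_q\le C\big(\sqrt q\,\|\sqrt{V^\star}\|_q+q\|R^\star\|_q\big)+\|B^\star\|_q\le C_\eta\|r^\star\|_q.$$
Finally, $\|g(\xi)-\mathbb Eg(\xi)\|_q\le2\|g(\xi)-\tau\|_q$. ∎

### B.3 Proof of Proposition 7

For $z\in\mathbb R^n$, the form $z^\top Qz$ equals, in the three cases respectively,
$$
\min_{\mu,\beta}|z-\mu\mathbf 1-X\beta|_2^2,\qquad
\min_{\mu\mathbf 1+X\beta=z}\lambda|\beta|_2^2,\qquad
\min_{\mu,\beta}\big\{|z-\mu\mathbf 1-X\beta|_2^2+\lambda|\beta|_2^2\big\}.
$$
Minimizing also over $z_{\mathcal U}$, with $z_{\mathcal S}=y_{\mathcal S}$ fixed, gives the corresponding regression problem on $\mathcal S$. So $\hat y$ is the minimizer, and
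$$(Q\hat y)_{\mathcal U}=0,\qquad\hat y_{\mathcal U}=GH_{\mathcal{US}}\,y_{\mathcal S}.\tag{13}$$
The residuals on $\mathcal S$ sum to zero and $X$ is centered, so $\hat\mu(\mathcal S)=n^{-1}\mathbf 1^\top\hat y$. If $Q_{\mathcal{UU}}\succeq\phi I$, then (13) gives $|\hat y|_2\le2\sqrt n/\phi$, and hence $|\hat\mu|\le2/\phi$.

Let $\Delta=\hat y(\mathcal S\cup\mathcal J)-\hat y(\mathcal S)$. It vanishes on $\mathcal S$, and $Q\Delta$ vanishes on $\mathcal U\setminus\mathcal J$. Thus $\Delta_{\mathcal U}=G_{\mathcal{UJ}}(Q\Delta)_{\mathcal J}$. Since $\Delta_{\mathcal J}=(y-\hat y)_{\mathcal J}$,
$$(Q\Delta)_{\mathcal J}=(G_{\mathcal{JJ}})^{-1}(y-\hat y)_{\mathcal J}.$$
Summing the entries of $\Delta$ gives the identity. As $Q\preceq I$, we have $G_{\mathcal{JJ}}\succeq I$, and Cauchy–Schwarz gives (8). ∎

**Envelope for $v$.** The same computation shows that
$$|Q\Delta|_2^2\le\Delta^\top Q\Delta\le|\mathcal J|\,(1+|\hat y|_\infty)^2.$$
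Also $|Q\hat y|_2^2\le\hat y^\top Q\hat y\le y^\top Qy\le n$. So $v_\alpha$ has envelope $(1+|\hat y|_\infty)/\sqrt{n\nu_\alpha n_\alpha}$ where the guard condition holds, and $1/\sqrt{\nu_\alpha n_\alpha}$ where it fails. The larger of the two arm-wise envelopes is an envelope for $v$.

### B.4 Proof of Theorem 8

Condition (3) holds because $(1+\epsilon)^q\le e^{1/q}\le(q-1)/(q-2)$. Below, constants may depend on $q$, $\delta$, $\delta_0$ and the bounds on $n_1/n$.

**Step 1: Deterministic bounds.** Fix an arm, and write $y,e,\nu$ for its quantities and $\bar y$ for the mean of $y$. Since $H\succeq n^{-1}\mathbf 1\mathbf 1^\top$, we have $\kappa\ge1/n$. Each row of $H$ has norm at most $\sqrt\kappa$. The spectral decomposition of $H$ and the relation $e=Qy+(1-\nu)He$ give
$$\mathbf 1^\top e=0,\qquad|e|_2\le\sqrt n,\qquad|e|_\infty\le3\sqrt{\kappa n}.$$

For a set $\mathcal S$, put
$$\chi=\mathbf 1_{\mathcal S}-\nu\mathbf 1,\qquad W_1=|H^{1/2}\chi|_2,\qquad W_2=|H^{1/2}(\chi\circ e)|_2.$$
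Suppose $\mathcal S$ satisfies the guard condition, so that $G\preceq(4/\nu)I$. From $\mathbf 1_{\mathcal U}=(1-\nu)\mathbf 1-\chi$ we get
$$Q_{\mathcal{UU}}\mathbf 1=\nu\mathbf 1+(H\chi)_{\mathcal U},\qquad Q_{\mathcal{UU}}\,e_{\mathcal U}=\big(Qy+H(\chi\circ e)\big)_{\mathcal U}.$$
By (13), $(y-\hat y)_{\mathcal U}=G(Qy)_{\mathcal U}$. Therefore
$$
\nu G\mathbf 1=\mathbf 1-G(H\chi)_{\mathcal U},\qquad (y-\hat y)_{\mathcal U}=e_{\mathcal U}-G\big(H(\chi\circ e)\big)_{\mathcal U}.\tag{14}
$$
These identities have four consequences.

(a) Summing the second identity and using the first,
$$n\nu(\hat\mu-\bar y)=\chi^\top e-\chi^\top H(\chi\circ e)-(H\chi)_{\mathcal U}^\top G\big(H(\chi\circ e)\big)_{\mathcal U}.$$
Hence $|\hat\mu-\bar y-\chi^\top e/(n\nu)|\le CW_1W_2/n$.

(b) By (13), the weights of $\hat\mu$ satisfy $nw_{\mathcal S}=\mathbf 1+H_{\mathcal{SU}}G\mathbf 1$. Also $H_{\mathcal{SU}}\mathbf 1=(1-\nu)\mathbf 1-(H\chi)_{\mathcal S}$. With (14), this gives $|nw-\mathbf 1_{\mathcal S}/\nu|_2\le CW_1$.

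(c) Since $G=I+H_{\mathcal{UU}}G$, (14) gives $|G\mathbf 1|_\infty\le C(1+\sqrt\kappa\,W_1)$. Since $\hat y_{\mathcal U}=(H\hat y)_{\mathcal U}$, we have $|\hat y|_\infty\le C\sqrt{\kappa n}$. So the envelopes of both $\hat\mu$ and $v_\alpha$ are at most $C\sqrt{\kappa/n}\,(1+\sqrt\kappa\,W_1)$.

(d) We have $(Q\hat y)_{\mathcal S}=(Qy)_{\mathcal S}+H_{\mathcal{SU}}(y-\hat y)_{\mathcal U}$ and $(Qy)_{\mathcal S}+H_{\mathcal{SU}}e_{\mathcal U}=(e-H(\chi\circ e))_{\mathcal S}$. With (14), this gives $|Q\hat y-\mathbf 1_{\mathcal S}\circ e|_2\le CW_2$.

**Step 2: The guard condition rarely fails.** Let $z_i$ be the columns of $H^{1/2}$. Then
$$
\lambda_{\max}(H_{\mathcal{UU}})=\lambda_{\max}\Big(\sum_{i\in\mathcal U}z_iz_i^\top\Big)\le1-\nu+\lambda_{\max}\Big(-\sum_i\chi_iz_iz_i^\top\Big).
$$
Under $\xi$, the last summands are independent and centered, with norm at most $\kappa$. The sum of their expected squares also has norm at most $\kappa$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), the last eigenvalue exceeds $x$ with probability at most $n\exp\{-x^2/(2\kappa+2\kappa x/3)\}$. Take $x=\nu/2$.

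Passing from $\xi$ to $\zeta$ increases $\lambda_{\max}(H_{\mathcal{UU}})$ by at most $M\kappa$. By Lemma 1, the guard condition thus fails under $\xi$ or $\zeta$ with probability at most $Cne^{-1/(C\kappa)}$. This is smaller than every power of $1/n$. All quantities below are polynomially bounded in $n$, so this event does not affect the moment estimates.

**Step 3: Moments.** Under $\xi$, symmetrization and the Khintchine inequality in Hilbert space give, for every fixed $k$,
$$
\|W_1\|_k=O(\sqrt{p_{\rm eff}}),\qquad\|W_2\|_k=O(\sqrt{\kappa n}),\qquad\|\chi^\top(e\circ e)\|_k=O(n\sqrt\kappa).
$$
Passing to $\zeta$ changes $W_1$ by at most $M$.

By (b), $|b|_2=O(\sqrt{p_{\rm eff}}/n)=O(\sqrt{\kappa/n})$. By (c) and $\kappa p_{\rm eff}\to0$, the envelopes of $f$ and $v$ at $\zeta$ have $L^{2q}$ norm $O(\sqrt{\kappa/n})$. This proves part 1.

Define
$$\Lambda(\omega)=\sum_\alpha\frac{2\alpha-1}{n\nu_\alpha}\sum_{i\in\mathcal S_\alpha(\omega)}e_i^{(\alpha)}.$$
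Then $\mathbb E\Lambda(\xi)=0$. By (a), (12) and $\mathbb Ef(\xi)=\tau$,
$$\|f(\xi)-\tau-\Lambda(\xi)\|_q=O\big(\sqrt{\kappa p_{\rm eff}/n}\big)=o(n^{-1/2}).$$
By (d) and the identity $|\mathbf 1_{\mathcal S}\circ e|_2^2=\nu|e|_2^2+\chi^\top(e\circ e)$,
$$\|v(\xi)-\sqrt V\|_q=o(n^{-1/2}).$$

Both estimates also hold at $\zeta$. Indeed, the change is at most $M$ times the relevant envelopes, $\Lambda$ changes by $O(\sqrt{\kappa/n})$ per unit, and $\|M\|_{2q}=O(1)$.

Finally, $\epsilon D=o_P(1)$ and $\sqrt\kappa/\epsilon\to0$. Taking the center $\sqrt V$ in (5) for the statistic $v$ gives
$$\sup_{x\in\mathcal V}|x-\sqrt V|=o_P(n^{-1/2}).\tag{15}$$

**Step 4: Conditional normal approximation.** Given $T$, $\Lambda(\zeta)$ is a sum of independent terms that are uniformly $o(n^{-1/2})$. With $\bar\theta=(1-\gamma)/2$, its conditional variance is
$$\sum_t\vartheta_t(T_t)\big(1-\vartheta_t(T_t)\big)\frac{(e_t^{(T_t)})^2}{(\bar\theta\,n_{T_t})^2}\le\frac Cn.$$

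The probability $\vartheta_t(\alpha)$ is a Lipschitz function of $\pi_t(\alpha)$ that equals $\bar\theta$ at $n_\alpha/n$. So $\mathbb E|\vartheta_t(\alpha)-\bar\theta|\le C(n-t+1)^{-1/2}$. For every $k\ge1$,
$$\sum_t(e_t^{(\alpha)})^2(n-t+1)^{-1/2}\le9k\kappa n+n/\sqrt k,$$
and therefore this sum is $o(n)$. Moreover, $\sum_{t:T_t=\alpha}(e_t^{(\alpha)})^2$ has mean $(n_\alpha/n)|e^{(\alpha)}|_2^2$ and variance $O(\kappa n^2)$. Hence the conditional variance is $\sigma^2+o_P(1/n)$, where
$$\sigma^2=\frac{1-\bar\theta}{\bar\theta}\,V=\frac{q+1}{q-1}\,V.$$

Put $c=\tau+\mathbb E[\Lambda(\zeta)\mid T]$. The conditional central moments of $\sqrt n\,\Lambda(\zeta)$ are bounded, by Bernstein's inequality. By the Lindeberg theorem and Step 3, the conditional law of $f(\zeta)-c$ is therefore within $o_P(n^{-1/2})$ of $\mathcal N(0,\sigma^2)$ in $L^q$-Wasserstein distance.

**Step 5: The length.** Let $u\in\mathcal I'$, and let $a$ satisfy (6). By (15), $a=A\sqrt V(1+o_P(1))$, uniformly over such $u$ and $a$.

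For a standard normal variable $Z$ and $a>0$, the bound $(1+x)_+\le e^x$ gives
$$\|(a+\sigma Z-t)_+\|_q\le a\exp\Big(\frac{q\sigma^2}{2a^2}-\frac ta\Big).$$
Use (6) with the sign of $u-c$, and take $t=|u-c|$. By Step 4, $\epsilon D=o_P(1)$ and $\hat R/\epsilon=o_P(n^{-1/2})$,
$$\Big(\frac{\delta-\delta_0}{2}\Big)^{1/s}\le\exp\Big(\frac{q\sigma^2}{2a^2}-\frac{|u-c|}{a}\Big)+o_P(1).$$
Taking logarithms gives, uniformly over $u\in\mathcal I'$,
$$
|u-c|\le\frac as\log\frac2{\delta-\delta_0}+\frac{q\sigma^2}{2a}+o_P(n^{-1/2})=(c_0+o_P(1))\sqrt{2VL}.
$$
This proves part 2. ∎
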